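# Möbius Miner: A Polynomial-Delay Algorithm for Frequent Subgraph Mining in Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning from graphs take as hypotheses or features the connected subgraphs that occur frequently in the training data. For data of bounded treewidth, Horváth and Ramon showed in 2008 that these patterns can be listed in incremental polynomial time, although matching a single pattern is NP-complete.

That guarantee lets the wait for the next pattern grow with the number of patterns already found, which can be exponential. Whether *polynomial delay* is possible has remained open, even for tree patterns in cactus graphs.

We prove that it is. For a database of size $n$ and treewidth $k$, our algorithm lists the frequent connected subgraphs, or the frequent connected induced subgraphs, with delay $f(k)\,n^{O(k)}$. It lists them in best-first order for any monotone cost, together with their exact numbers of embeddings.

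Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. Unless P = NP, a minor-closed class admits polynomial delay exactly when it has bounded treewidth.

## 1 Introduction

A connected labelled graph $H$ defines a Boolean hypothesis on graphs, which is true of $G$ when $G$ contains a copy of $H$. *Frequent subgraph mining* asks for all such hypotheses that are true of at least $t$ training graphs. It is the search problem behind pattern-based classifiers and subgraph kernels.

The output can be exponentially large, so efficiency is measured by the time spent per pattern. On arbitrary graphs, even output-polynomial time is impossible unless P = NP [11]. On forests, polynomial delay is possible, because a tree can be matched in polynomial time (see [6, 21]).

Graphs of bounded treewidth lie between these cases. Matching is NP-complete already in treewidth two [20]. Horváth and Ramon [13] nevertheless obtained incremental polynomial time, and Horváth, Otaki and Ramon [12] did the same for induced subgraphs. These works leave open the following question: **can frequent connected subgraphs be mined with polynomial delay in bounded treewidth?**

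Welke, Horváth and Wrobel [22, 23] studied the question for tree patterns. They obtained polynomial delay on classes where they could match each pattern in polynomial time. That approach does not cover all cactus graphs, where matching trees is NP-complete.

We give a positive answer for every fixed treewidth. Our results are as follows.

- The embeddings of a pattern can be counted in polynomial time once its connected proper induced subgraphs have been processed. There may be exponentially many of those, but only polynomially many stored values are read (Theorem 2).
- The resulting algorithm, Möbius Miner, is complete, best-first, and has delay $f(k)\,n^{O(k)}$, for both ordinary and induced subgraphs (Theorems 1 and 3).
- Under standard assumptions, the result extends to no minor-closed class of unbounded treewidth, and the exponent cannot be $o(k)$ (Theorems 4 and 5).

**Paper structure.** Section 2 defines the problem. Section 3 recalls the dynamic program behind earlier algorithms and locates the obstacles to polynomial delay. Section 4 presents and analyses Möbius Miner. The lower bounds are in Section 5, followed by related work and open questions.

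## 2 Background

### 2.1 Frequent patterns

Graphs are finite, simple and undirected, with labels on vertices and edges. An *embedding* of $H$ in $G$ is an injective map $V(H)\to V(G)$ that preserves vertex labels and sends each edge to an edge with the same label. It is *induced* if it also sends non-edges to non-edges. We fix either notion, and write $\mathrm{emb}(H,G)$ for the number of embeddings. All statements and proofs cover both notions.

A *pattern* is a non-empty connected graph, taken up to isomorphism. A *database* is a list $G_1,\dots,G_m$ of non-empty graphs. Its size $n$ is the total number of vertices and edges, and labels are taken in $\{1,\dots,n\}$. Given a threshold $t\ge1$, a pattern $H$ is *frequent* if
$$\mathrm{freq}(H)=|\{i:\mathrm{emb}(H,G_i)>0\}|\ \ge\ t.$$

### 2.2 Constraints and costs

We allow two further ingredients, both invariant under isomorphism.

- A *constraint* is a polynomial-time decidable class $\mathcal P$ of patterns, closed under connected induced subgraphs. Examples are all patterns and all trees.
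- A *monotone cost* is a rational number $\mathrm{cost}(H)$, computable in time $n^{O(1)}$ from $H$ and the numbers $\mathrm{emb}(H,G_i)$. It must satisfy $\mathrm{cost}(H')\le\mathrm{cost}(H)$ whenever $H'$ is a connected induced subgraph of $H$. Examples are the number of edges and $-\mathrm{freq}(H)$.

A *solution* is a frequent pattern in $\mathcal P$. Every connected induced subgraph of a solution is a solution. An algorithm is *best-first* if it lists the solutions by non-decreasing cost.

### 2.3 Delay

We use the standard notions of [14], in the RAM model. The *delay* is the longest time before the first output, between two outputs, or after the last one. *Polynomial delay* means delay polynomial in $n$. *Incremental polynomial time* allows the time before the $j$th output to be polynomial in $n$ and $j$. *Output-polynomial time* only requires the total time to be polynomial in $n$ and the number $N$ of outputs.

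### 2.4 Tree decompositions and canonical forms

Throughout, $k\ge1$ bounds the treewidth of the database graphs, and $f$ denotes a computable function that may change between statements.

A graph $G$ of treewidth at most $k$ has a *nice tree decomposition* with $O(k|V(G)|)$ nodes, computable in time $f(k)n^{O(1)}$ [3], [7, Chapter 7]. Each node $x$ has a bag $B_x$ of at most $k+1$ vertices. The root and the leaves have empty bags. Every non-leaf node is of one of three kinds:

- *introduce:* it has one child $y$, and $B_x=B_y\sqcup\{g\}$;
- *forget:* it has one child $y$, and $B_y=B_x\sqcup\{g\}$;
- *join:* it has two children $y,z$, and $B_x=B_y=B_z$.

Let $W_x$ be the set of vertices that occur in a bag below $x$ but not in $B_x$. All neighbours of $W_x$ lie in $W_x\cup B_x$. At a join, $W_x=W_y\sqcup W_z$, and there is no edge between $W_y$ and $W_z$.

We also use the following theorem of Lokshtanov, Pilipczuk, Pilipczuk and Saurabh [16, Theorem 1.2]. Given an unlabelled graph on $\nu$ vertices, one can in time $f(k)\nu^5$ either report that its treewidth exceeds $k$ or compute a canonical isomorphic copy of it.

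This extends to polynomially many vertex and edge colours. Subdivide every edge and move its colour to the new vertex, using disjoint palettes of positive integers for vertices and edges. Then attach $i+1$ leaves to every vertex of colour $i$. The resulting unlabelled graph determines the coloured one and has treewidth at most $\max(k,2)$.

All our dictionaries are tries indexed by these canonical forms. An operation therefore takes time $f(k)n^{O(1)}$, however many entries are stored.

## 3 The Predecessor: Dynamic Programming over Partial Patterns

Fix one database graph $G$ and its nice tree decomposition. We give a counting version of the classical dynamic program for subgraph isomorphism [10, 18].

### 3.1 States and recurrences

A *state at $x$* is a pair $\sigma=(F,\beta)$. Here $F$ is a graph, possibly empty or disconnected, with at most $n$ vertices and treewidth at most $k$. The map $\beta$ is an injection from a set $S\subseteq V(F)$, called the *boundary*, into $B_x$. Isomorphisms of states must respect $\beta$, so we obtain canonical forms by including $\beta$ in the vertex colours.

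The *pieces* of $\sigma$ are the connected components of $F-S$. They form a set $C(\sigma)$. For $T\subseteq C(\sigma)$, the state $\sigma[T]$ keeps the boundary and the pieces in $T$, and deletes the other pieces. For a piece $K$, we write $\sigma-K$ for $\sigma[C(\sigma)\setminus\{K\}]$.

Let $E_x(\sigma)$ be the number of embeddings of $F$ in $G$ that extend $\beta$ and map $V(F)\setminus S$ into $W_x$. In particular,
$$\mathrm{emb}(H,G)=E_{\mathrm{root}}(H,\emptyset).$$

**Lemma 1.** *Let $\sigma=(F,\beta)$ be a state at $x$ with boundary $S$.*

1. *At a leaf, $E_x(\sigma)$ is $1$ if $F$ is empty, and $0$ otherwise.*
2. *Suppose that $x$ introduces $g$. If $g\notin\beta(S)$, then $E_x(\sigma)=E_y(\sigma)$. If $g=\beta(s)$, then $E_x(\sigma)=E_y(F-s,\beta|_{S\setminus\{s\}})$ provided that $\beta$ is an embedding of $F[S]$ and $s$ has no neighbour outside $S$. Otherwise $E_x(\sigma)=0$.*
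3. *If $x$ forgets $g$, then*
$$E_x(\sigma)=E_y(\sigma)+\sum_{a\in V(F)\setminus S}E_y(F,\beta\cup\{a\mapsto g\}).$$
4. *At a join,*
$$E_x(\sigma)=\sum_{T\subseteq C(\sigma)}E_y(\sigma[T])\;E_z(\sigma[C(\sigma)\setminus T]).\tag{1}$$

*Proof.* At a leaf, $B_x=W_x=\emptyset$.

At an introduce node, $W_x=W_y$, and $g$ has no neighbour in $W_y$. The case $g\notin\beta(S)$ is immediate. If $g=\beta(s)$, the two conditions are necessary. When they hold, adding $s\mapsto g$ to an embedding counted at $y$ gives an embedding of $F$. Indeed, pairs inside $S$ are handled by $\beta$, and a pair $\{s,a\}$ with $a\notin S$ is a non-edge mapped to a non-edge. Restriction is the inverse operation.

At a forget node, $W_x=W_y\sqcup\{g\}$. We split the embeddings according to which vertex, if any, is mapped to $g$.

At a join, there is no edge between $W_y$ and $W_z$, so each piece is mapped entirely into one of them. Let $T$ be the set of pieces mapped into $W_y$. The embedding restricts to a pair counted by the term $T$ of (1). Conversely, such a pair agrees on $S$ and has disjoint images elsewhere. Its union is an embedding, since pairs of vertices on opposite sides are non-edges in both $F$ and $G$. ∎

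### 3.2 Limitations

Horváth and Ramon [13] identify isomorphic partial solutions and reuse those computed for earlier patterns. This bounds the work for a new pattern by a polynomial in the input and the output so far. Three obstacles stand between such a bound and polynomial delay.

First, (1) has exponentially many terms. A star with $c$ differently labelled leaves has $2^c$ substars containing its centre. Evaluating (1) on all of them takes $3^c$ terms, which is exponential per pattern.

Second, running fast subset convolution [1] separately for each pattern does not help. It takes at least $2^c$ steps, even on a star with equal leaves, which has only $O(c)$ subpatterns.

Third, the states $\sigma[T]$ can be disconnected, so they are not themselves patterns. Describing them by their components gives a bound of order $N^{k+1}$ on their number, whereas we need a bound linear in $N$.

## 4 Möbius Miner

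The algorithm has four ingredients.

- *Reusing partial solutions up to isomorphism* comes from [13].
- *Ranked transforms* come from fast subset convolution [1, 2].
- *One-step joins* evaluate these transforms from the states with one piece fewer, without ordering the pieces. Every intermediate value is then invariant under isomorphism and can be shared between patterns. This removes the first two obstacles.
- *Reconnection* shows that each state we need becomes connected after at most $k$ pieces are restored. This removes the third.

| Work | Database graphs | Patterns | Guarantee |
|---|---|---|---|
| [13] | bounded treewidth | connected | incremental polynomial time |
| [12] | bounded treewidth | connected, induced | incremental polynomial time |
| [22] | tenuous outerplanar, bounded cycle degree | trees | polynomial delay |
| [23] | locally easy | trees | polynomial delay |
| This paper | bounded treewidth | connected, induced or not | polynomial delay |

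### 4.1 Data structures

For a function $u$ on states and an integer $d\ge0$, define the *ranked transform*
$$Z_du(\sigma)=\sum_{T\subseteq C(\sigma),\ |T|=d}u(\sigma[T]).$$
At a join $x$ with children $y,z$, define
$$Q_r(\sigma)=\sum_{d=0}^{r}Z_dE_y(\sigma)\cdot Z_{r-d}E_z(\sigma).\tag{2}$$

The *record* of $\sigma$ at $x$ contains $E_x(\sigma)$. If $x$ is a join, it also contains
$$Z_dE_y(\sigma),\qquad Z_dE_z(\sigma),\qquad Z_dQ_r(\sigma)\qquad(0\le d,r\le n).$$

A record depends only on $x$ and the isomorphism class of $\sigma$. It has $O(n^2)$ entries. Since $E_x\le n^n$, each entry is at most $8^nn^{2n}$, and so has polynomially many bits. For each node $x$ we keep a dictionary $\mathrm{Table}_x$ of records, which is never cleared.

A *fragment* of a pattern $H$ at $x$ is a state at $x$ of the form $(H,\beta)[T]$. It *omits* the pieces of $(H,\beta)$ outside $T$. It is *large* if it omits at most $k$ pieces.

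### 4.2 The algorithm

Algorithm 1 counts embeddings in $G$. We run one copy of it for each database graph.

```
Algorithm 1: counting embeddings

function Record(x, σ):
    if σ is not in Table_x:
        if x is not a join:
            compute E_x(σ) by Lemma 1, calling Record for each term
        else:
            call Record(y, σ) and Record(z, σ)
            call Record(x, σ − K) for each piece K of σ
            assemble the record of σ by Lemma 3
        store the record in Table_x
    return Table_x[σ]

function Count(H):
    for each node x and each large fragment σ of H at x:
        Record(x, σ)
    return the entry E_root of Record(root, (H, ∅))
```

Algorithm 2 is the search. A *parent* of a pattern is a pattern obtained from it by deleting one vertex. An *extension* is obtained by adding one vertex joined to at least one and at most $k$ old vertices, with new labels in $\{1,\dots,n\}$.

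The search uses two sets Seen and Done, a dictionary Wait of lists, and a priority queue Heap. All four start empty.

```
Algorithm 2: main loop

for each one-vertex pattern H: Propose(H)
while Heap is not empty:
    H ← pop a pattern of least cost from Heap
    add H to Done, and yield H with its embedding counts
    for each extension H' of H: Propose(H')
    for each H' in Wait[H]: remove H' from Wait[H], then Try(H')

function Propose(H):
    if H has at most n vertices, has treewidth at most k,
       satisfies the constraint, and is not in Seen:
        add H to Seen, then Try(H)

function Try(H):
    if some parent of H is not in Done:
        choose one such parent P and append H to Wait[P]
    else:                                  // H is "evaluated"
        run Count(H) for each database graph
        if freq(H) ≥ t: push H into Heap with key cost(H)
```

Möbius Miner is Algorithm 2 with its outputs passed through a buffer, described in the proof of Theorem 3.

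### 4.3 One-step joins

**Lemma 2.** *Let $\sigma$ have $c$ pieces. For every function $u$,*
$$Z_du(\sigma)=\begin{cases}0&\text{if }d>c,\\[2pt] u(\sigma)&\text{if }d=c,\\[2pt] \dfrac1{c-d}\displaystyle\sum_{K\in C(\sigma)}Z_du(\sigma-K)&\text{if }d<c.\end{cases}\tag{3}$$

*Proof.* The first two cases follow from the definition. In the third, a set $T$ of $d$ pieces contributes $u(\sigma[T])$ to $Z_du(\sigma-K)$ exactly when $K\notin T$. There are $c-d$ such pieces $K$. ∎

**Lemma 3 (One-step join).** *Let $x$ be a join with children $y,z$. The record of $\sigma$ at $x$ can be computed in time $n^{O(1)}$ from $E_y(\sigma)$, $E_z(\sigma)$, and the records at $x$ of the states $\sigma-K$ for $K\in C(\sigma)$.*

*Proof.* Write $C=C(\sigma)$ and $c=|C|$. We first check the subset convolution identity of [1] in our notation:
$$E_x(\sigma)=\sum_{d=0}^{c}(-1)^{c-d}\,Z_dQ_c(\sigma).\tag{4}$$
By the definitions, the right-hand side equals
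$$\sum_{T\subseteq C}(-1)^{c-|T|}\sum_{\substack{Y,Y'\subseteq T\\|Y|+|Y'|=c}}E_y(\sigma[Y])\,E_z(\sigma[Y']).$$
The coefficient of a pair $(Y,Y')$ is the sum of $(-1)^{c-|T|}$ over all $T$ with $Y\cup Y'\subseteq T\subseteq C$. This is $1$ if $Y\cup Y'=C$, and $0$ otherwise. Since $|Y|+|Y'|=c$, the surviving pairs are exactly the complementary ones. Thus (4) follows from (1).

We now fill in the record in four steps.

1. Compute all $Z_dE_y(\sigma)$ and $Z_dE_z(\sigma)$ by (3).
2. Compute $Q_r(\sigma)$ for all $r\le n$ by (2).
3. Compute all $Z_dQ_r(\sigma)$ by (3).
4. Compute $E_x(\sigma)$ by (4).

Each step uses only the given values and earlier steps. It performs polynomially many operations on integers of polynomial length, and all divisions are exact. ∎

### 4.4 An example by hand

Let $G$ be a star with centre $g$ and three leaves, with all labels equal. Consider a join with bag $\{g\}$, with two leaves in $W_y$ and one in $W_z$. Let $\sigma_i$ be the star with $i$ leaves whose centre is mapped to $g$. The triples below list the ranks $d=0,1,2$.

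| State | $E_y$ | $E_z$ | $Z_dE_y$ | $Z_dE_z$ | $Q_2$ | $Z_dQ_2$ |
|---|---|---|---|---|---|---|
| $\sigma_0$ | 1 | 1 | (1,0,0) | (1,0,0) | 0 | (0,0,0) |
| $\sigma_1$ | 2 | 1 | (1,2,0) | (1,1,0) | 2 | (0,2,0) |
| $\sigma_2$ | 2 | 0 | (1,4,2) | (1,2,0) | 10 | (0,4,10) |

Each row is computed from its values $E_y,E_z$ and the row above. Equation (4) gives $E_x(\sigma_2)=10-4+0=6$, the number of ordered pairs of distinct leaves of $G$.

The value $Q_2(\sigma_1)$ plays no part in computing $E_x(\sigma_1)$. It is stored for the benefit of larger patterns.

### 4.5 Correctness

Every recursive call of Record either moves to a child node or removes a piece, so the recursion terminates. By Lemmas 1 and 3 and induction, every stored record is correct. Hence Count$(H)$ returns $\mathrm{emb}(H,G)$.

Next we check that extensions of bounded degree, as used in [12], reach every solution.

**Lemma 4.** *Every pattern $H$ with at least two vertices and treewidth at most $k$ is an extension of one of its parents.*

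*Proof.* We first show that every graph with at least two vertices and treewidth at most $k$ has two vertices of degree at most $k$. This is clear if it has at most $k+1$ vertices. Otherwise, take a decomposition of width at most $k$ in which no bag is contained in an adjacent bag. It has at least two leaves. Each leaf bag contains a vertex that lies in no other bag, and this vertex has degree at most $k$.

Apply this to a block of $H$ containing at most one cut vertex of $H$. One of the two vertices obtained, say $v$, is not a cut vertex. Then $H-v$ is connected. All edges at $v$ lie in the block, so the degree of $v$ in $H$ is between $1$ and $k$. ∎

**Lemma 5 (Invariants).** *During the execution of Algorithm 2:*

1. *Each pattern is evaluated at most once, and is passed to Try at most $n+1$ times.*
2. *When $H$ is evaluated, all its connected proper induced subgraphs have already been evaluated.*
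3. *Whenever the loop condition is tested, every solution outside Done has a connected induced subgraph in Heap.*

*Proof.* (1) A pattern enters Seen once. Each call to Try either evaluates it or places it in a single waiting list. It is tried again only when the corresponding parent enters Done, and it has at most $n$ parents.

(2) Start from a connected proper induced subgraph of $H$, and add adjacent vertices one at a time until $H$ is reached. Each graph in this chain is a parent of the next. The parents of an evaluated pattern were already in Done, so they were evaluated earlier. The claim follows by descending the chain.

(3) Let $H$ be a solution outside Done. Let $H_0$ be a smallest connected induced subgraph of $H$ outside Done. Then $H_0$ is a solution and all its parents are in Done.

The pattern $H_0$ has been proposed, either initially or by Lemma 4, so it is in Seen. It is in no waiting list, since Wait$[P]$ is emptied when $P$ enters Done and receives nothing afterwards. Hence it has been evaluated and pushed. It is not in Done, so it is still in Heap. ∎

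**Theorem 1 (Best-first order and completeness).** *Algorithm 2 yields exactly the solutions, each once, in non-decreasing order of cost.*

*Proof.* Only solutions are pushed, each at most once. Thus the loop ends, and by Lemma 5(3) all solutions are then in Done.

Suppose that $H$ is popped while a solution $H'$ is outside Done. By Lemma 5(3), Heap contains a connected induced subgraph $H_0$ of $H'$ just before the pop. Therefore $\mathrm{cost}(H)\le\mathrm{cost}(H_0)\le\mathrm{cost}(H')$. ∎

### 4.6 Reconnection and polynomial delay

It remains to bound the number of new records needed for one pattern.

**Lemma 6.** *All calls to Record made during* Count$(H)$ *are on fragments of $H$.*

*Proof.* A state $(F,\beta)$ with boundary $S$ is a fragment of $H$ exactly when $F$ is an induced subgraph of $H$ and no vertex of $V(F)\setminus S$ has a neighbour in $V(H)\setminus V(F)$.

The calls made directly by Count have this property. A recursive call keeps the state, moves a vertex into the boundary, deletes a boundary vertex with no neighbour in $V(F)\setminus S$, or deletes a piece. Each operation preserves the property. ∎

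**Lemma 7 (Reconnection).** *A fragment of $H$ at $x$ that is not large is a large fragment, at $x$, of some connected proper induced subgraph of $H$.*

*Proof.* Let $(F,\beta)$ be the fragment and $S$ its boundary. It omits more than $k\ge1$ pieces, so $H-S$ is disconnected. Since $H$ is connected, $S$ is non-empty and every component of $H-S$ has a neighbour in $S$. Thus every connected component of $F$ meets $S$, and $F$ has at most $k+1$ components.

Suppose that $F$ is disconnected. The omitted pieces are pairwise non-adjacent and $H$ is connected. So some omitted piece has neighbours in two different components of $F$. Restoring this piece gives a fragment with fewer components.

After at most $k$ such steps we obtain a connected induced subgraph $H'$ of $H$. At least one piece is still omitted, so $H'$ is proper. The pieces of $(H',\beta)$ are those of $(F,\beta)$ together with the restored ones. Hence $(F,\beta)$ is a large fragment of $H'$. ∎

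**Theorem 2 (Counting in polynomial time).** *Let $H$ be a pattern with $h\le n$ vertices and treewidth at most $k$. Suppose that Count has been run on every connected proper induced subgraph of $H$, up to isomorphism. Then* Count$(H)$ *takes time $f(k)\,(h+1)^{2k+1}\,n^{O(1)}$.*

*Proof.* Call an invocation of Record *new* if its state is not yet in the table. By Lemma 6, every invocation is on a fragment of $H$. If the fragment is not large, then by Lemma 7 its record was stored by the loop of an earlier call to Count. So only large fragments give new invocations.

No record is computed twice. It is stored as soon as its computation ends, and it cannot be requested during that computation, because recursive calls move down the tree or remove a piece.

At each node there are at most $(h+1)^{k+1}$ choices of $\beta$, since each bag vertex has at most one preimage. There are at most $(h+1)^k$ ways to omit at most $k$ pieces. So the number of large fragments, and hence of new invocations, is $O(kn\,(h+1)^{2k+1})$.

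A new invocation makes at most $n+2$ recursive calls, and any other invocation makes none. Apart from its recursive calls, an invocation takes time $f(k)n^{O(1)}$, by Lemmas 1 and 3 and Section 2.4. ∎

**Theorem 3 (Polynomial delay).** *Fix a constraint, a monotone cost, and either notion of embedding. On databases of size $n$ and treewidth at most $k$, the solutions and their embedding counts can be listed deterministically, in best-first order, with delay $f(k)\,n^{4k+O(1)}$.*

*Proof.* A pattern with at most $n$ vertices has at most $X=n(n^2+1)^k$ extensions. So at most $jX$ proposals are made before the $j$th yield.

Each proposal costs $f(k)n^{O(1)}$, including the treewidth test [3]. By Lemma 5(1), it leads to at most $n+1$ calls to Try and at most one evaluation. By Lemma 5(2), Theorem 2 applies to this evaluation in each of the $m\le n$ database graphs. There are at most $2^n$ solutions, so a heap operation uses $O(n)$ comparisons.

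Consequently there is a computable bound $p=f(k)\,n^{4k+O(1)}$ such that the $j$th yield occurs within $jp$ steps. By the same count, the algorithm stops within $(N+1)p$ steps.

We finish with the folklore buffering argument (see [4, Proposition 3]). Run Algorithm 2 in rounds of $p$ steps, and append its yields to a queue. After each round, output the first element of the queue, if there is one. For $j\le N$, at least $j$ patterns have been yielded by the end of round $j$, so each of these rounds produces an output. Algorithm 2 has stopped by the end of round $N+1$. The queue preserves the order given by Theorem 1. ∎

### 4.7 Consequences

For fixed $k$, Theorem 3 has the following special cases.

- **Frequent subtrees.** Let $\mathcal P$ be the class of trees. Frequent subtrees can be listed with polynomial delay in all cactus graphs and all outerplanar graphs, since these have treewidth at most two.
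- **Most frequent patterns.** Take $t=1$ and cost $-\mathrm{freq}$. The $j$ most frequent patterns are found in time $j\cdot n^{O(k)}$.
- **Version spaces.** Take $t=m$ and the number of edges as cost. The hypotheses consistent with a set of positive examples are listed with polynomial delay, smallest first.
- **Subgraph kernels.** Let $\lambda$ be a non-negative integer weight on patterns, computable in polynomial time. Mining the database $(G,G')$ with $t=2$ evaluates the kernel $\sum_H\lambda(H)\,\mathrm{emb}(H,G)\,\mathrm{emb}(H,G')$ (compare [9]). The time is $(N+1)\,n^{O(k)}$, where $N$ is the number of common patterns.

## 5 Lower Bounds

Hardness of matching does not by itself imply hardness of mining, as Theorem 3 shows. We need hard instances with few frequent patterns. As in [11], we obtain them by putting a path in the database.

In this section all edges have the same label. Let $G^\circ$ be the graph obtained by subdividing each edge of $G$ once and giving the new vertices a fresh label.

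**Lemma 8.** *Let $P$ be a labelled path. For either notion of embedding, the database $(G^\circ,P^\circ)$ with $t=2$ has at most $|V(P^\circ)|^2$ frequent patterns. The pattern $P^\circ$ is frequent if and only if $P$ has an ordinary embedding in $G$.*

*Proof.* Every frequent pattern is a subpath of $P^\circ$, which gives the bound.

An ordinary embedding of $P$ extends to an embedding of $P^\circ$. This embedding is induced: every edge of $G^\circ$ contains a subdivision vertex, and each subdivision vertex in the image has both of its edges used.

Conversely, the labels force an embedding of $P^\circ$ to map original vertices to original vertices and subdivision vertices to subdivision vertices. It therefore restricts to an ordinary embedding of $P$. ∎

**Theorem 4 (Dichotomy).** *Let $\mathcal C$ be a minor-closed class of graphs, and consider databases of labelled graphs from $\mathcal C$. If $\mathcal C$ has bounded treewidth, the frequent patterns can be listed with polynomial delay. Otherwise they cannot be listed in output-polynomial time, unless P = NP.*

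*Proof.* The first case is Theorem 3. A minor-closed class of unbounded treewidth contains all planar graphs [19], and Hamiltonian Path is NP-complete on planar graphs [8, GT39]. Apply Lemma 8 to a planar graph $G$ and a path on $|V(G)|$ vertices, with all labels equal. The database is planar and has polynomially many frequent patterns. An output-polynomial algorithm would therefore decide Hamiltonian Path in polynomial time. ∎

**Theorem 5 (Optimality of the exponent).** *Under the Exponential Time Hypothesis, no algorithm lists the frequent patterns of all databases of treewidth at most $k$ in total time $f(k)\,(n+N)^{o(k)}$. In particular, delay $f(k)\,n^{o(k)}$ is impossible.*

*Proof.* Under this hypothesis, no algorithm decides in time $f(q)\nu^{o(q)}$ whether a graph on $\nu$ vertices has a clique of size $q$ [5]. Let $\Gamma$ be a graph on $\{0,\dots,\nu-1\}$, and let $q\ge2$.

A *conflict* is a tuple $(i,a,j,b)$ with $1\le i<j\le q$, where $a$ and $b$ are equal or non-adjacent vertices of $\Gamma$. A sequence $(a_1,\dots,a_q)$ is a clique exactly when no conflict has both $a_i=a$ and $a_j=b$. Number the conflicts $0,\dots,R-1$, and put $L=R\nu$. Note that $1\le R\le q^2\nu^2$.

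*The graph $G$.* For each $i\in\{1,\dots,q\}$, build a *track* with joints $c_{i,0},\dots,c_{i,L+\nu-1}$, all labelled $i$. Each pair $c_{i,\ell},c_{i,\ell+1}$ gets two new common neighbours: a white vertex $w_{i,\ell}$ and a black vertex $v_{i,\ell}$. White and black are two further labels.

Add hubs $\eta_0,\dots,\eta_q$, each with its own label. Join $\eta_{i-1}$ to the first $\nu$ joints of track $i$, and $\eta_i$ to its last $\nu$ joints.

Finally, if conflict number $r$ is $(i,a,j,b)$, identify $v_{i,r\nu+a}$ with $v_{j,r\nu+b}$. No vertex takes part in two identifications.

*The path $P$.* Its label sequence is $\eta_0\,U_1\,\eta_1\cdots U_q\,\eta_q$, where each hub stands for its label and
$$U_i=i\ s_0\ i\ s_1\ \cdots\ i\ s_{L-1}\ i.$$
The label $s_\ell$ is black if $\nu$ divides $\ell$, and white otherwise.

*Equivalence.* In an embedding of $P$, the images of the hubs are forced. So $U_i$ starts at a joint $c_{i,a_i}$ with $0\le a_i<\nu$. Two joints labelled $i$ with a common black or white neighbour are consecutive. No joint is repeated, so $U_i$ moves along its track in one direction. It makes $L>a_i$ moves, so it must move forward.

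Thus the image of $U_i$ is determined by $a_i$. Its black vertices are exactly $v_{i,r\nu+a_i}$ for $0\le r<R$, and it ends at $c_{i,a_i+L}$, a neighbour of $\eta_i$.

Conversely, every sequence $(a_1,\dots,a_q)$ defines in this way a map that preserves labels and edges. The map fails to be injective exactly when two tracks use the same identified vertex. This happens exactly when some conflict has $a_i=a$ and $a_j=b$. Hence $P$ has an ordinary embedding in $G$ if and only if $\Gamma$ has a clique of size $q$.

*Treewidth.* For $0\le\ell\le L+\nu-2$, form a bag containing:

- all hubs;
- the vertices $c_{i,\ell},c_{i,\ell+1},w_{i,\ell},v_{i,\ell}$ for every $i$;
- the identified vertex of conflict $\lfloor\ell/\nu\rfloor$, if this conflict exists.

These bags cover all edges, and each vertex occurs in an interval of them. They form a path decomposition of width at most $5q+1$. Subdividing edges does not raise the treewidth above this bound.

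By Lemma 8, the database $(G^\circ,P^\circ)$ has $k\le5q+1$, $n=O(q^3\nu^3)$ and $N\le n^2$, and its frequent patterns reveal whether the clique exists. Total time $f(k)(n+N)^{o(k)}$ would contradict [5]. ∎

## 6 Related Works

**Complexity of graph mining.** The closest results are those of [12, 13], which Theorem 3 improves from incremental polynomial time to polynomial delay. The locally easy graphs of [23] can have unbounded treewidth, so that result is incomparable with ours. Welke [21] surveys the area. Listing only the maximal frequent patterns is a different problem, with hardness results even for restricted classes [15].

**Subgraph isomorphism.** The polynomial-time algorithms of [10, 18] restrict the degree of the pattern or the number of pieces left by a separator. Theorem 2 needs neither restriction, and relies instead on the records of smaller patterns. Marx and Pilipczuk [17] classify the parameterized complexity of matching. The additional requirement in Theorem 5 is that the instance has only polynomially many frequent patterns.

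**Subset convolution.** Identity (4) is due to Björklund, Husfeldt, Kaski and Koivisto [1]. Their trimmed Möbius inversion [2] already finishes the computation at a set before visiting its supersets. It does so over a fixed, ordered ground set. Here the ground set changes with the pattern and is known only up to isomorphism, which is why we use the symmetric recurrence (3).

## 7 Conclusions

Frequent connected subgraphs and induced subgraphs can be mined with polynomial delay in bounded treewidth, although matching one pattern is NP-complete. Each join can be evaluated from states with one piece fewer, and all but polynomially many fragments of a pattern have already been handled with a smaller connected pattern.

Möbius Miner keeps every record, so its memory bound is linear in the number of outputs, up to a factor $f(k)n^{O(k)}$. We do not know whether polynomial delay and polynomial space can be achieved together. The reduction of Theorem 5 uses labels, so the best dependence on $k$ for unlabelled databases is also open. A third question is whether the result for induced patterns extends to bounded clique-width.

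## References

1. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: fast subset convolution. *STOC*, 2007.
2. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. *STACS*, 2008.
3. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.
4. F. Capelli, Y. Strozecki. Geometric amortization of enumeration algorithms. arXiv:2108.10208, 2021.
5. J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.
6. Y. Chi, R. R. Muntz, S. Nijssen, J. N. Kok. Frequent subtree mining: an overview. *Fundam. Inform.*, 2005.
7. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
8. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
9. T. Gärtner, P. Flach, S. Wrobel. On graph kernels: hardness results and efficient alternatives. *COLT*, 2003.
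10. M. Hajiaghayi, N. Nishimura. Subgraph isomorphism, log-bounded fragmentation, and graphs of (locally) bounded treewidth. *J. Comput. Syst. Sci.*, 2007.
11. T. Horváth, B. Bringmann, L. De Raedt. Frequent hypergraph mining. *ILP*, 2006.
12. T. Horváth, K. Otaki, J. Ramon. Efficient frequent connected induced subgraph mining in graphs of bounded tree-width. *ECML PKDD*, 2013.
13. T. Horváth, J. Ramon. Efficient frequent connected subgraph mining in graphs of bounded tree-width. *Theor. Comput. Sci.*, 2010. Conference version: *ECML PKDD*, 2008.
14. D. S. Johnson, M. Yannakakis, C. H. Papadimitriou. On generating all maximal independent sets. *Inf. Process. Lett.*, 1988.
15. B. Kimelfeld, P. G. Kolaitis. The complexity of mining maximal frequent subgraphs. *ACM Trans. Database Syst.*, 2014.
16. D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh. Fixed-parameter tractable canonization and isomorphism test for graphs of bounded treewidth. *FOCS*, 2014. arXiv:1404.0818.
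17. D. Marx, M. Pilipczuk. Everything you always wanted to know about the parameterized complexity of subgraph isomorphism (but were afraid to ask). *STACS*, 2014.
18. J. Matoušek, R. Thomas. On the complexity of finding iso- and other morphisms for partial k-trees. *Discrete Math.*, 1992.
19. N. Robertson, P. D. Seymour. Graph minors V: Excluding a planar graph. *J. Comb. Theory B*, 1986.
20. M. M. Sysło. The subgraph isomorphism problem for outerplanar graphs. *Theor. Comput. Sci.*, 1982.
21. P. Welke. Efficient frequent subgraph mining in transactional databases. *DSAA*, 2020.
22. P. Welke, T. Horváth, S. Wrobel. On the complexity of frequent subtree mining in very simple structures. *ILP*, 2014.
23. P. Welke, T. Horváth, S. Wrobel. Probabilistic and exact frequent subtree mining in graphs beyond forests. *Machine Learning*, 2019.
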